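\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newcommand{\M}{{\cal M}}
\newcommand{\T}{{\cal T}}
\newcommand{\B}{{\cal B}}
\newcommand{\D}{{\cal D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{The Number of Equations Needed by Newton's Method for Vector Field Inclusions on Riemannian Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector field inclusion on an $n$-dimensional Riemannian manifold of bounded geometry becomes a generalized equation in $\R^m$ once tangent vectors are written in a fixed, possibly redundant, frame. We ask how large $m$ has to be. Metric regularity can be preserved exactly when the tangent bundle embeds in the trivial bundle of rank $m$, so $m=n$ suffices on a Hadamard manifold. More is needed if the quadratic estimates for Newton's method (existence of a good step and, at isolated solutions, the error bound for all nearby steps) must hold with constants independent of the location of the solution. For $n\geq6$, the worst-case number of equations on a Hadamard manifold is then between $3n/2-5/2$ and $3n/2+1$. With $n+k$ equations, where $k$ is odd and $n\geq 2k+4$, we determine the worst-case order of the best convergence constant on a ball of radius $R$. It is $R^{1/(2k+1)}$ when the single-valued field vanishes at the solution. Without that restriction it is $R^{2/(2k+1)}$ among Parseval frames.
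\end{abstract}

\section{Introduction}

Let $\M$ be an $n$-dimensional Riemannian manifold. Variational inequalities, KKT systems and optimality conditions for composite minimization on $\M$ all take the form
\begin{equation}\label{eq:VF}
V(p)+Z(p)\ni 0_p,
\end{equation}
with a smooth vector field $V$ and a set-valued vector field $Z$. Newton-type methods for such inclusions are studied in \cite{ANV,FJP}. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} approach \eqref{eq:VF} through the generalized equation
\begin{equation}\label{eq:GE}
f(p)+F(p)\ni0,\qquad f\colon\M\to\R^m,\quad F\colon\M\rightrightarrows\R^m .
\end{equation}
Their method, a Riemannian version of the one in \cite{CDG}, moves from $p$ to a point $q$ such that
\begin{equation}\label{eq:step}
f(p)+\D f(p)[\exp_p^{-1}q]+F(q)\ni u,
\end{equation}
where $u$ is an error term. They prove local quadratic convergence under metric regularity, with no condition on the geometry \cite[Theorem 5]{LSYZ}. They pass from \eqref{eq:VF} to \eqref{eq:GE} by taking inner products with a global frame \cite[Proposition 1]{LSYZ}, so that $m=n$. Their numerical example is set on $\mathbb S^3$, where such a frame exists.

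The model \eqref{eq:GE} allows any $m$, and one may use $m>n$ vector fields that span every tangent space. We call such a choice a \emph{reduction} with $m$ equations, and we ask how many equations are needed. All manifolds considered have bounded geometry.

If the only aim is to preserve metric regularity, the answer is topological. It is $n$ for a parallelizable manifold and the immersion dimension otherwise, even if nonlinear pointwise reformulations are allowed (Theorem~\ref{th:top}). In particular, $n$ equations suffice on a Hadamard manifold.

Our main results show that the answer changes when convergence is taken into account. Call a reduction \emph{uniform} if the radius and the constant of quadratic convergence depend only on intrinsic bounds for $(V,Z)$, and not on where the solution lies. The estimates required are the existence of a good step and, at isolated solutions, the error bound for every nearby step (Definition~\ref{def:theta}). Every Hadamard manifold has a uniform reduction with
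$$
n+2\lfloor n/4\rfloor+1
$$
equations. For each $n\geq6$ we construct a Hadamard manifold on which every uniform reduction has at least
$$
n+2\lfloor (n-2)/4\rfloor
$$
equations. Thus the worst-case number is $3n/2+O(1)$. On a manifold of arbitrary topology, uniformity costs at most one extra equation once the topological answer exceeds $3n/2$.

We also measure the loss below the threshold. Let $k$ be odd and $n\ge 2k+4$, and consider solutions within distance $R$ of a base point of our example. Every reduction with at most $n+k$ equations admits a Newton step that doubles the error, starting at distance $O(R^{-1/(2k+1)})$ from the solution. For reductions given by Parseval frames, the constant in the quadratic estimate of \cite{LSYZ} is at least of order $R^{2/(2k+1)}$, even for convex composite problems. One construction matches both orders on every Hadamard manifold, the first for problems in which $V$ vanishes at the solution. The lower bounds concern a reduction fixed before the problem is chosen, and they do not contradict the local theorems of \cite{LSYZ}.

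Several ideas come from earlier work. The existence of Parseval frames for vector bundles, without bounds on derivatives, is studied in \cite{BNS}. Bounded geometry is used to obtain uniform constants in Riemannian optimization in \cite{Lez}. Chern and Simons \cite{CS} used the vanishing of inverse Pontryagin forms to obstruct conformal immersions, and Pontryagin forms without bounded primitives serve as obstructions in \cite{ABW}. Our example is a warped connection metric of the kind used by Anderson \cite{And}. The induction over skeleta with finitely many choices, and the rounding of real cochains, follow \cite{FW,CDMW}. We know of no earlier version of the threshold $3n/2$, or of the trade-off between redundancy and convergence.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:red} treats metric regularity, the obstruction and the example. Section~\ref{sec:conv} contains the upper and lower convergence bounds, and Section~\ref{sec:app} applies them to count equations. Two supporting lemmas are in the Appendix.

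\section{Preliminary}\label{sec:pre}

Throughout, $\M$ is connected and complete, has dimension $n\geq2$, and has \emph{bounded geometry}. This means that its injectivity radius is bounded below, and that its curvature tensor and each covariant derivative of that tensor are bounded. The metric $\mathbf g$ is scaled so that balls of radius at most $5$ are convex and totally normal. On a Hadamard manifold this is automatic.

We write $\B_r[p]$ for closed balls and $P_{pq}$ for parallel transport along the minimal geodesic from $p$ to $q$. Positive constants $c,C$ may change from line to line. They depend only on $\M$, on $m$ and, where it appears, on $\kappa$.

The following facts about bounded geometry will be used.
\begin{itemize}
\item[(G1)] In normal coordinates, the metric and its inverse have uniformly bounded derivatives of each order \cite{Eich}. Consequently, the covariant derivatives of $\exp_p^{-1}q$ and $P_{pq}$ in $(p,q)$ are uniformly bounded for $d(p,q)\leq4$.
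\item[(G2)] $\M$ is bi-Lipschitz homeomorphic to a simplicial complex made of standard simplices, in which each vertex has a bounded number of neighbors \cite[Theorem 1.14]{Att}; see also \cite{Bow}.
\item[(G3)] For each small $\varepsilon>0$, there is a cover of bounded multiplicity by $\varepsilon$-balls, with a subordinate partition of unity whose derivatives of each order are uniformly bounded \cite[Appendix 1]{Shu}.
\end{itemize}

\begin{definition}
A reduction with $m$ equations is a pair of smooth families of linear maps $\Theta_p\colon\T_p\M\to\R^m$ and $\Pi_p\colon\R^m\to\T_p\M$ with $\Pi_p\Theta_p=\id$. It is orthogonal if $\Pi_p=\Theta_p^*$. It turns \eqref{eq:VF} into \eqref{eq:GE} with
$$
f(p)=\Theta_pV(p),\qquad F(p)=\Theta_pZ(p)+\ker\Pi_p .
$$
\end{definition}

We can write $\Theta_pw=(\langle w,E_1(p)\rangle,\ldots,\langle w,E_m(p)\rangle)$. The reduction is orthogonal when the $E_i$ form a Parseval frame and $\ker\Pi_p$ is the orthogonal complement of the range of $\Theta_p$. For $m=n$ we recover \cite[Proposition 1]{LSYZ}. Since $(f+F)(q)=\Pi_q^{-1}(V(q)+Z(q))$, inclusion \eqref{eq:step} is equivalent to
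\begin{equation}\label{eq:step2}
\Pi_q(u+G_p(q))\in V(q)+Z(q),\qquad G_p(q):=f(q)-f(p)-\D f(p)[\exp_p^{-1}q].
\end{equation}
A solution $q$ with $u=0$ is called a \emph{Newton step} from $p$. The next definition measures the quality of a problem without reference to any frame.

\begin{definition}\label{def:class}
Let $\kappa\geq1$. The class ${\cal P}_\kappa(\bar p)$ consists of the pairs $(V,Z)$ on $\B_1[\bar p]$ such that:
\begin{enumerate}
\item[(i)] $\|V\|$, $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most $\kappa$;
\item[(ii)] the mapping $W(q):=P_{q\bar p}(V(q)+Z(q))$ has closed graph, $0\in W(\bar p)$, and
$$
d(q,W^{-1}(y))\leq\kappa\, d(y,W(q))\quad\mbox{whenever } d(q,\bar p)\leq1/\kappa,\ \|y\|\leq1/\kappa .
$$
\end{enumerate}
The solution $\bar p$ is called isolated if also $d(q,\bar p)\leq\kappa\,d(0,W(q))$ on $\B_{1/\kappa}[\bar p]$. The subclass with $V(\bar p)=0_{\bar p}$ is denoted by ${\cal P}^0_\kappa(\bar p)$.
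\end{definition}

The inverse function theorem and (G1) give the following test.
\begin{itemize}
\item[(T)] Let $V$ and $Z$ be single-valued with $(V+Z)(\bar p)=0_{\bar p}$. Suppose that $K$ bounds both fields and their first two derivatives on $\B_1[\bar p]$, and that $\|\nabla(V+Z)(\bar p)^{-1}\|\leq K$. Then $(V,Z)\in{\cal P}_\kappa(\bar p)$ and $\bar p$ is isolated, for a $\kappa$ depending only on $K$ and $\M$.
\end{itemize}

\begin{definition}\label{def:theta}
For a given reduction, $\theta_\kappa(\bar p)$ is the infimum of the numbers $\theta\geq2\kappa$ such that, for all $(V,Z)\in{\cal P}_\kappa(\bar p)$ and all $p\in\B_{1/\theta}[\bar p]$:
\begin{itemize}
\item[(N1)] some Newton step $q$ from $p$ satisfies $d(q,\bar p)\leq\theta\, d^2(p,\bar p)$;
\item[(N2)] if $\bar p$ is isolated, every Newton step $q\in\B_{2/\theta}[\bar p]$ from $p$ satisfies this inequality.
\end{itemize}
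The number $\theta^0_\kappa(\bar p)$ is defined in the same way from ${\cal P}^0_\kappa(\bar p)$. The reduction is uniform if $\sup_{\bar p}\theta_\kappa(\bar p)<\infty$ for every $\kappa$.
\end{definition}

Property (N1) is the conclusion of \cite[Theorem 5]{LSYZ} for exact steps. Property (N2) is its usual companion under strong subregularity \cite{DR}.

\section{Reductions and Metric Regularity}\label{sec:red}

We begin with the qualitative question.

\begin{theorem}\label{th:top}
For every reduction and every $(V,Z)\in{\cal P}_\kappa(\bar p)$, the mapping $f+F$ is metrically regular at $\bar p$ for $0$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] there is a reduction with $m$ equations;
\item[(ii)] there are a smooth map $\Psi\colon\T\M\to\R^m$ and a mapping $F\colon\M\rightrightarrows\R^m$ with two properties: for $w\in\T_p\M$, one has $0\in\Psi(w)+F(p)$ if and only if $w=0_p$; and $\Psi\circ V+F$ is metrically regular for $0$ at each nondegenerate zero of each smooth field $V$;
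\item[(iii)] either $m=n$ and $\M$ is parallelizable, or $m>n$ and $\M$ immerses in $\R^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=1/\kappa$ and $h_y(q)=P_{q\bar p}\Pi_qy$. Then $y\in(f+F)(q)$ if and only if $h_y(q)\in W(q)$, so the graph is locally closed. On $\B_r[\bar p]$, the size and the Lipschitz constant of $h_y$ are $O(\|y\|)$. For $(q_0,y)$ near $(\bar p,0)$, the number $\delta=d(h_y(q_0),W(q_0))$ is at most $\|\Pi_{q_0}\|\,d(y,(f+F)(q_0))$. If $2\kappa\delta\leq r/2$, Lemma~\ref{lem:fix} in the Appendix gives a point of $(f+F)^{-1}(y)$ within $2\kappa\delta$ of $q_0$. Otherwise, the same lemma started at $\bar p$ gives such a point within $d(q_0,\bar p)+O(\|y\|)\leq r/2<2\kappa\delta$ of $q_0$. This proves the first assertion, and with it (i)$\Rightarrow$(ii).

Assume (ii), and let $\Theta_p$ be the derivative of $\Psi|_{\T_p\M}$ at $0_p$. Given $\bar p$, choose $V$ with a nondegenerate zero there. Since $-\Psi(0_q)\in F(q)$, metric regularity gives, for some $\sigma$ and all $q$ near $\bar p$,
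$$
d(q,\bar p)\leq\sigma\|\Psi(V(q))-\Psi(0_q)\| .
$$
Hence $\Theta_{\bar p}\nabla V(\bar p)$ is injective, and so is $\Theta_{\bar p}$. Taking $\Pi=(\Theta^*\Theta)^{-1}\Theta^*$ gives (i).

Finally, (i) says that $\T\M$ embeds in $\M\times\R^m$. For $m>n$ this is equivalent to the existence of an immersion, by Hirsch's theorem \cite{Hir}.
\end{proof}

Let $m_0(\M)$ be the least such $m$. For instance, $m_0(\mathbb S^2)=3$, and $m_0(\R{\rm P}^n)=2n-1$ when $n$ is a power of two \cite[\S4]{MS}.

The quantitative obstruction is based on the invariant polynomials $Q_l$ defined on square matrices by
$$
\det(I+tX)^{-1}=\sum_{l\geq0}Q_l(X)\,t^l .
$$
For the curvature $\Omega$ of a metric connection, $Q_{2j}(\Omega)$ is a nonzero constant multiple of the $j$th inverse Pontryagin form.

\begin{lemma}\label{lem:forms}
Let ${\cal E}$ be a Euclidean vector bundle of rank $n$ over a Riemannian manifold, with a metric connection $\nabla$ of curvature $\Omega$. Let $\Theta$ and $\Pi$ be bundle maps to and from the trivial bundle of rank $m\leq n+k$, with $\Pi\Theta=\id$. Put $\Gamma=\Pi\nabla\Theta$, and let $\Omega'$ be the curvature of $\nabla+\Gamma$. For each $l>k$ there is a $(2l-1)$-form $T_l$, given by a universal formula in $\Gamma,\Omega,\Omega'$, such that
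$$
dT_l=Q_l(\Omega),\qquad \|T_l\|\leq C\|\Gamma\|\left(\|\Omega\|+\|\Omega'\|+\|\Gamma\|^2\right)^{l-1}.
$$
If $\Pi=\Theta^*$, then $\|\Gamma\|^2+\|\Omega'\|\leq C\|\nabla\Theta\|^2$.
\end{lemma}
\begin{proof}
In a local frame of ${\cal E}$, the connection $\nabla+\Gamma$ has matrix $\Pi\,d\Theta$. Since $\Pi\,d\Theta=-d\Pi\,\Theta$, we get
$$
\Omega'=d\Pi\wedge(I-\Theta\Pi)\,d\Theta=\nabla\Pi\wedge(I-\Theta\Pi)\nabla\Theta .
$$
This proves the last assertion. The projection $I-\Theta\Pi$ has rank $m-n$. Hence, locally, $\Omega'=B'\wedge B$, where $B'$ and $B$ are matrices of $1$-forms of sizes $n\times(m-n)$ and $(m-n)\times n$. As $1$-forms anticommute, $\tr(B'\wedge B)^i=-\tr(B\wedge B')^i$ for all $i\geq1$. Using $\det=\exp\tr\log$, we obtain
$$
\det(I+t\Omega')^{-1}=\det(I+t\,B\wedge B').
$$
The right side has degree at most $m-n\leq k$ in $t$. Therefore $Q_l(\Omega')=0$.

The connection $\nabla+t\Gamma$ has curvature $\Omega_t=(1-t)\Omega+t\Omega'+(t^2-t)\Gamma\wedge\Gamma$. With $Q_l$ polarized, the transgression formula \cite{CS} shows that
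$$
T_l=-l\int_0^1Q_l(\Gamma,\Omega_t,\ldots,\Omega_t)\,dt
$$
satisfies $dT_l=Q_l(\Omega)-Q_l(\Omega')=Q_l(\Omega)$. The bound follows from this expression.
\end{proof}

\subsection{Example of a Twisted Hadamard Manifold}

Let $n\geq6$ and $\ell=\lfloor(n-2)/2\rfloor$. On $\R^{2\ell}\times\R^2$, with coordinates $x$ on the first factor and polar coordinates $(r,\varphi)$ on the second, consider
$$
\mathbf g=\cosh^2\!r\,|dx|^2+dr^2+\sinh^2\!r\,(d\varphi+A)^2,\qquad A=\frac12\sum_{i=1}^{\ell}x_{2i-1}\,dx_{2i}.
$$
Let ${\cal H}_n$ be this manifold if $n$ is even, and its product with $\R$ if $n$ is odd. Denote its origin by $o$, and put $\varpi=\sum_i dx_{2i-1}\wedge dx_{2i}$.

\begin{proposition}\label{prop:ex}
${\cal H}_n$ is a Hadamard manifold of bounded geometry, and $\R^{2\ell}\times\{0\}$ is a totally geodesic Euclidean subspace. Along this subspace, the curvature of $\T{\cal H}_n$ satisfies
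\begin{equation}\label{eq:det}
\det(I+t\Omega)=1+\tfrac14t^2\,\varpi\wedge\varpi .
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $n$ is even. The metric is smooth at $r=0$, because $dr^2+\sinh^2\!r\,d\varphi^2$, $\sinh^2\!r\,d\varphi$ and $\sinh^2\!r$ are smooth on $\R^2$. It is complete, because $x$ and $r$ are $1$-Lipschitz. The set $\{r=0\}$ is the fixed set of the rotations in $\varphi$, so it is totally geodesic, and its induced metric is $|dx|^2$.

For $r>0$, use the orthonormal coframe $\eta^i=\cosh r\,dx_i$, $\eta^r=dr$, $\eta^\varphi=\sinh r\,(d\varphi+A)$. Let $J$ be the orthogonal skew matrix with $\varpi=\frac12\sum J_{ij}\,dx_i\wedge dx_j$, and set
$$
\hat\eta^i=\sum_jJ_{ij}\eta^j,\quad \Xi=\cosh^2\!r\,\varpi,\quad \tau=\tanh r,\quad a=\frac{\sinh r}{4\cosh^2r},\quad b=\frac1{4\cosh^3r}.
$$
Then $d\eta^i=\tau\,\eta^r\wedge\eta^i$ and $d\eta^\varphi=\tau^{-1}\eta^r\wedge\eta^\varphi+2a\,\Xi$. The equations $d\eta^\alpha=-\sum_\beta\omega_{\alpha\beta}\wedge\eta^\beta$ are solved by
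$$
\omega_{ir}=\tau\eta^i,\qquad\omega_{\varphi r}=\tau^{-1}\eta^\varphi,\qquad\omega_{\varphi i}=a\hat\eta^i,\qquad\omega_{ij}=-aJ_{ij}\eta^\varphi .
$$
Using $a/\tau-a\tau=a'+a\tau=b$ and $a'+a/\tau=2b$, we find that $\Omega=d\omega+\omega\wedge\omega$ has the entries
\begin{align*}
\Omega_{ir}&=-\eta^i\wedge\eta^r-b\,\hat\eta^i\wedge\eta^\varphi,\\
\Omega_{i\varphi}&=-(1-a^2)\,\eta^i\wedge\eta^\varphi+b\,\hat\eta^i\wedge\eta^r,\\
\Omega_{r\varphi}&=-\eta^r\wedge\eta^\varphi-2b\,\Xi,\\
\Omega_{ij}&=-\tau^2\eta^i\wedge\eta^j-a^2\hat\eta^i\wedge\hat\eta^j-2J_{ij}\,(a^2\Xi+b\,\eta^r\wedge\eta^\varphi).
\end{align*}
Let $v=(X,v_r,v_\varphi)$ and $w=(X',w_r,w_\varphi)$ be orthonormal vectors, written in this coframe. Put
$$
N_r=w_rX-v_rX',\qquad N_\varphi=w_\varphi X-v_\varphi X',\qquad\delta=v_rw_\varphi-v_\varphi w_r .
$$
Since $N_r^TJN_\varphi=\delta\,X^TJX'$, their sectional curvature $\sum_{\alpha<\beta}\Omega_{\alpha\beta}(v,w)\,(\eta^\alpha\wedge\eta^\beta)(v,w)$ equals
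$$
-\tau^2|X\wedge X'|^2-3a^2(X^TJX')^2-\delta^2-|N_r|^2-(1-a^2)|N_\varphi|^2-6b\,N_r^TJN_\varphi .
$$
We have $a\leq1/8$ and $b\leq1/4$, so the last term is at most $\frac34(|N_r|^2+|N_\varphi|^2)$. Thus the curvature is nonpositive, and ${\cal H}_n$ is a Hadamard manifold.

On $\{r\geq1\}$, the coefficients of $\omega$ and $\Omega$ are functions of $r$ with bounded derivatives of all orders. The isometries $(x,r,\varphi)\mapsto(x+z,r,\varphi-\frac12\sum z_{2i-1}x_{2i})$ act cocompactly on $\{r\leq1\}$. Hence the geometry is bounded.

Finally, let $r\to0$ with $\varphi$ fixed, and restrict the forms to $\{r=0\}$. The only entries that survive are $\Omega_{r\varphi}=-\Omega_{\varphi r}=-\varpi/2$. This gives \eqref{eq:det}.
\end{proof}

\section{Convergence}\label{sec:conv}

The first result bounds the convergence constants in terms of the derivatives of a reduction. Its proof is the usual argument, with the constants tracked.

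\begin{theorem}\label{th:newton}
Let $\lambda\geq1$, and consider an orthogonal reduction with $\|\nabla\Theta\|\leq\lambda$ and $\|\nabla^2\Theta\|\leq\lambda^2$ on $\B_1[\bar p]$. For $(V,Z)\in{\cal P}_\kappa(\bar p)$, put $\Lambda=\lambda+\|V(\bar p)\|\lambda^2$. Then (N1) and (N2) hold for every $\theta\geq C\Lambda$. Moreover, if $d(p,\bar p)\leq1/\theta$ and $\|u\|\leq1/\theta$, then \eqref{eq:step} has a solution with
$$
d(q,\bar p)\leq\theta\,d^2(p,\bar p)+2\kappa\|u\| .
$$
In particular, $\theta^0_\kappa(\bar p)\leq C\lambda$ and $\theta_\kappa(\bar p)\leq C\lambda^2$.
\end{theorem}
\begin{proof}
On $\B_{1/\Lambda}[\bar p]$ we have $\|V\|\leq\|V(\bar p)\|+\kappa/\lambda$. The product rule gives $\|\D f\|+\|\Hess f\|\leq C\Lambda$ there. By (G1), the differential of $\exp_p^{-1}$ at $q$ differs from $P_{qp}$ by at most $Cd(p,q)$. Hence, for $p,q$ in that ball,
\begin{equation}\label{eq:G}
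\|G_p(q)\|\leq C\Lambda\,d^2(p,q),\qquad\|\D G_p(q)\|\leq C\Lambda\,d(p,q).
\end{equation}
By \eqref{eq:step2}, we must solve $h(q)\in W(q)$, where $h(q)=P_{q\bar p}\Theta_q^*(u+G_p(q))$.

Let $r=\varepsilon/\Lambda$ with $\varepsilon\leq1/\kappa$. If $d(p,\bar p)\leq r$ and $\|u\|\leq r$, then \eqref{eq:G} gives $\|h\|\leq C\varepsilon/\Lambda$ and $\|\D h\|\leq C\varepsilon$ on $\B_r[\bar p]$. Fix $\varepsilon$ so that these bounds are at most $1/\kappa$ and $1/(2\kappa)$, respectively. We also have
$$
\|h(\bar p)\|\leq\|u\|+C\Lambda\,d^2(p,\bar p).
$$
If $\theta/\Lambda$ is large and $d(p,\bar p),\|u\|\leq1/\theta$, then $2\kappa\|h(\bar p)\|\leq r$. Lemma~\ref{lem:fix} with $q_0=\bar p$ now gives the stated estimate, and (N1) is the case $u=0$.

If $\bar p$ is isolated and $q\in\B_{2/\theta}[\bar p]$ is a Newton step, then
$$
d(q,\bar p)\leq\kappa\|G_p(q)\|\leq C\Lambda\left(d^2(p,\bar p)+d^2(q,\bar p)\right).
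$$
For $\theta/\Lambda$ large, the last term is absorbed by the left side. This proves (N2).
\end{proof}

Next we construct reductions with small derivatives.

\begin{theorem}\label{th:build}
Let $k\geq1$ be odd. In each of the following cases, $\M$ has an orthogonal reduction with $n+k$ equations such that $\|\nabla\Theta\|\leq C\lambda$ and $\|\nabla^2\Theta\|\leq C\lambda^2$ everywhere:
\begin{enumerate}
\item[(a)] $n\leq2k+1$, $m_0(\M)\leq n+k$, and $\lambda\equiv1$;
\item[(b)] $\M$ is a Hadamard manifold, $o\in\M$, and $\lambda=(1+d(o,\cdot))^{1/(2k+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (b), average $\log\lambda$ with a partition of unity from (G3). This replaces $\lambda$ by a comparable smooth function $\lambda\geq1$ whose logarithm has bounded derivatives of every positive order. On the unit ball about $p$, the metric $\tilde{\mathbf g}=\lambda^2\mathbf g$ is $\lambda(p)^2\geq1$ times a metric obeying the bounds in (G1). So $\tilde{\mathbf g}$ has bounded geometry. Triangulate $(\M,\tilde{\mathbf g})$ by (G2), and subdivide a fixed number of times so that all simplices have diameter at most $1$.

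Put $m=n+k$. Let $\pi\colon{\cal Y}\to\M$ be the bundle whose fiber at $p$ is the set of linear isometries from $\T_p\M$ into $\R^m$. It has a continuous section in both cases. Give ${\cal Y}$ the metric in which a curve $(p(t),\Theta(t))$ has squared speed $\lambda^2\|\dot p\|^2+\|\nabla_t\Theta\|^2$, with the Frobenius norm in the second term. Over a simplex, radial parallel transport identifies sections with maps into the Stiefel manifold $Y=SO(m)/SO(k)$. By (G1), a uniform Lipschitz bound for the section is equivalent to one for the map.

\smallskip
\emph{Step 1: the fiber.} The space $Y$ is $SO(m)$ if $k=1$, and it is simply connected if $k\geq3$. So it is a simple space, with finitely generated homotopy groups. The rational homotopy of $SO(m)$ has one generator in each of the degrees $3,7,\ldots,4\lfloor(m-1)/2\rfloor-1$, and one more in degree $m-1\geq n$ if $m$ is even. Since $k$ is odd, that of $SO(k)$ has generators in degrees $3,7,\ldots,2k-3$, and it injects into that of $SO(m)$; see \cite{MT}. Therefore, for $1\leq i\leq n-1$, the group $\pi_i(Y)$ is finite unless
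\begin{equation}\label{eq:deg}
i=4j-1\geq2k+1,
\end{equation}
and then it has rank one. In case (a), no such $i$ exists.

\smallskip
\emph{Step 2: a bounded closed form.} In case (b), let $i\leq n-1$ satisfy \eqref{eq:deg}, so that $2j>k$. Apply Lemma~\ref{lem:forms} to $\pi^*\T\M$ with its tautological isometry into $\R^m$. That isometry has bounded covariant derivative on ${\cal Y}$. We obtain a bounded $i$-form $T$ on ${\cal Y}$ with $dT=\pi^*Q_{2j}(\Omega)$.

The maps $p\mapsto\exp_o(t\exp_o^{-1}p)$, $0\leq t\leq1$, are $1$-Lipschitz for $\mathbf g$. The Poincar\'e lemma along this homotopy gives an $i$-form $\beta$ with $d\beta=Q_{2j}(\Omega)$ and $\|\beta\|_{\mathbf g}\leq Cd(o,\cdot)$. Since $i\geq2k+1$,
$$
\|\beta\|_{\tilde{\mathbf g}}\leq C\lambda^{-i}d(o,\cdot)\leq C .
$$
Hence $\hat T=T-\pi^*\beta$ is closed and bounded. As $\M$ is contractible, ${\cal Y}\cong\M\times Y$. Integration of $\hat T$ defines a homomorphism $\chi\colon\pi_i(Y)\to\R$.

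We claim that $\chi\neq0$. The construction of $T$ applies to any Euclidean bundle of rank $n$ with a metric connection, and its restriction to a fiber is always the same form on $Y$. Since $4j\leq n$, there is such a bundle over $\mathbb S^{4j}$ with nonzero $j$th Pontryagin number \cite{BM}. For this bundle, $\int Q_{2j}(\Omega)\neq0$. Take a smooth map of degree one from the $4j$-disk to $\mathbb S^{4j}$ that collapses the boundary, and lift it to the associated Stiefel bundle. The boundary is sent into one fiber, and by Stokes' theorem $T$ has a nonzero integral over it. This proves the claim. Consequently, $\chi$ has finite kernel and infinite cyclic image.

\smallskip
\emph{Step 3: induction over skeleta.} We show, for $i=0,\ldots,n$, that ${\cal Y}$ has a continuous section which is uniformly Lipschitz on the simplices of dimension at most $i$. This is trivial for $i=0$. Let $s$ be such a section for $i-1$.

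By Lemma~\ref{lem:fill}(i), each $i$-simplex $\Delta$ carries a $C$-Lipschitz section $s_\Delta$ that agrees with $s$ on $\partial\Delta$. If $i=n$, these sections complete the induction. If $i<n$, let $z(\Delta)\in\pi_i(Y)$ be the difference class. Thus $s|_\Delta$ is homotopic, relative to $\partial\Delta$, to $s_\Delta$ with a sphere of class $z(\Delta)$ inserted.

Suppose that $\pi_i(Y)$ is finite. By Lemma~\ref{lem:fill}(ii), the insertions can be made with a uniform Lipschitz constant. The resulting section over the $i$-skeleton is homotopic to $s$. It therefore extends to $\M$, as required.

Otherwise we are in case (b), and \eqref{eq:deg} holds. The real cochain $w(\Delta)=\int_\Delta s_\Delta^*\hat T$ is bounded. Let $\Delta'$ be an $(i+1)$-simplex. Since $s$ extends over $\Delta'$, the sections $s_\Delta$ on $\partial\Delta'$ represent the class $-\delta z(\Delta')$, where $\delta$ is the coboundary operator. Integrating $\hat T$ gives $\delta w=-\chi(\delta z)$. So $\chi(z)+w$ is a cocycle. As $\M$ is contractible, it equals $\delta y$ for a real $(i-1)$-cochain $y$. Choose a $\pi_i(Y)$-valued cochain $y_0$ with $|\chi(y_0)-y|\leq C$. Then
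$$
\chi(z-\delta y_0)=-w+\delta(y-\chi(y_0))
$$
is bounded, so $z-\delta y_0$ takes finitely many values. Insert the class $(z-\delta y_0)(\Delta)$ into each $s_\Delta$, using Lemma~\ref{lem:fill}(ii). The resulting section over the $i$-skeleton is uniformly Lipschitz. Its difference cochain with $s$ is a coboundary, so it is homotopic to $s$ on that skeleton \cite[\S34]{Ste}. Hence it extends to $\M$.

\smallskip
\emph{Step 4: smoothing.} The final section $s$ satisfies $\|s_qP_{pq}-s_p\|\leq C\lambda(p)\,d(p,q)$ for $d(p,q)\leq1$. Take a partition of unity $\{\phi_\alpha\}$ from (G3) for $\tilde{\mathbf g}$, with centers $p_\alpha$ and radius $\varepsilon$, and put
$$
S_p=\sum_\alpha\phi_\alpha(p)\,s_{p_\alpha}P_{pp_\alpha}.
$$
Then $\|S-s\|\leq C\varepsilon$. Fix $\varepsilon$ so that this is at most $1/2$. With respect to $\mathbf g$, the first two derivatives of $\phi_\alpha$ are $O(\lambda)$ and $O(\lambda^2)$. By (G1), the same holds for $S$, and hence for $\Theta=S(S^*S)^{-1/2}$. This $\Theta$ defines the required orthogonal reduction.
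\end{proof}

We now prove the lower bounds. The first of them makes no assumption on the conditioning of the reduction.

\begin{theorem}\label{th:lower}
Let $k\geq1$ be odd, $n\geq2k+4$ and $\M={\cal H}_n$. There are positive constants $\kappa_0,R_0,c,C$, depending only on $n$, such that the following holds for every reduction with at most $n+k$ equations and every $R\geq R_0$.
\begin{enumerate}
\item[(i)] There are $\bar p\in\B_R[o]$, a problem in ${\cal P}^0_{\kappa_0}(\bar p)$ for which $\bar p$ is isolated, a point $p$, and a Newton step $q$ from $p$, such that
$$
0<d(p,\bar p)\leq CR^{-1/(2k+1)},\qquad d(q,\bar p)=2\,d(p,\bar p).
$$
\item[(ii)] If the reduction is orthogonal, there are $\bar p\in\B_R[o]$ and a problem in ${\cal P}_{\kappa_0}(\bar p)$ for which (N1) fails whenever $\theta<cR^{2/(2k+1)}$. Here $V$ and $Z$ are gradients of convex functions whose sum is strongly convex.
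\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma$ be the span of the first $2k+2$ coordinate directions in $\R^{2\ell}\times\{0\}$. Let $U\subset\Sigma$ be the ball of radius $R/2$ about $o$. By \eqref{eq:det}, on $\Sigma$,
$$
Q_{k+1}(\Omega)=(-1/4)^{(k+1)/2}\,\varpi^{k+1},
$$
which is a nonzero constant multiple of the volume form. By Stokes' theorem, every primitive of this form has norm at least $cR$ somewhere on $\partial U$. Lemma~\ref{lem:forms} with $l=k+1$ now shows that every pair $(\Theta,\Pi)$ over $U$, with at most $n+k$ equations, satisfies
\begin{equation}\label{eq:key}
\max_{\partial U}\left(1+\|\Gamma\|^2+\|\Omega'\|\right)\geq cR^{2/(2k+1)}.
\end{equation}

\emph{Proof of (i).} Let $\rho>0$ be small, and suppose that
\begin{equation}\label{eq:near}
\|\Pi_q\Theta_p-P_{pq}\|\leq\tfrac14\quad\mbox{for all } p,q\in\Sigma\cap\B_{R/2+1}[o]\mbox{ with } d(p,q)\leq\rho .
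\end{equation}
Let $\phi$ be a standard mollifier on $\Sigma$, supported in the ball of radius $\rho/2$. For $p$ near $U$, define
$$
\tilde\Theta_p=\int_\Sigma\phi(p-p')\,\Theta_{p'}P_{pp'}\,dp',\qquad\tilde\Pi_p=\int_\Sigma\phi(p-q')\,P_{q'p}\Pi_{q'}\,dq' .
$$
Parallel transport around a triangle of diameter at most $\rho$ is $\id+O(\rho)$. So \eqref{eq:near} shows that $S=\tilde\Pi\tilde\Theta$ satisfies $\|S-\id\|\leq1/2$.

In a product of derivatives of $\tilde\Pi$ and $\tilde\Theta$, the derivatives fall only on $\phi$ and on the parallel transports. The original maps occur only through the factor $\Pi_{q'}\Theta_{p'}$, whose norm is at most $5/4$. Thus
$$
\|(\nabla^i\tilde\Pi)(\nabla^j\tilde\Theta)\|\leq C\rho^{-i-j},\qquad i+j\leq2 .
$$
For the pair $(\tilde\Theta,S^{-1}\tilde\Pi)$, we have $\Gamma=S^{-1}\tilde\Pi\nabla\tilde\Theta$. It follows that $\|\Gamma\|\leq C/\rho$ and $\|\nabla\Gamma\|\leq C/\rho^2$, and hence $\|\Omega'\|\leq C/\rho^2$. By \eqref{eq:key}, $\rho\leq C_1R^{-1/(2k+1)}$.

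Consequently, \eqref{eq:near} fails for $\rho=2C_1R^{-1/(2k+1)}$ when $R$ is large. There are then distinct points $p,q\in\Sigma\cap\B_{R/2+1}[o]$, at distance $t\leq\rho$, and a unit vector $\xi\in\T_p\M$, such that
$$
y:=P_{qp}\Pi_q\Theta_p\xi-\xi\quad\mbox{satisfies}\quad\|y\|>1/4 .
$$
Write $\exp_p^{-1}q=te$. Choose $\bar v\in\T_p\Sigma$ orthogonal to $e$ with $\|\bar v\|=t/\sqrt3$, and put $\bar p=\exp_p\bar v$. Since $\Sigma$ is Euclidean, $d(q,\bar p)=\|te-\bar v\|=2t/\sqrt3=2d(p,\bar p)$.

Put $\mu=2/(\sqrt3\,\|y\|)<5$. The vectors $te-\bar v$ and $-\mu ty$ have the same length, so some orthogonal map $L$ of $\T_p\M$ sends the first to the second. For $z=\exp_pv$, define
$$
V(z)=\mu\langle e,v\rangle P_{pz}\xi,\qquad Z(z)=P_{pz}L(v-\bar v)-V(z).
$$
Then $V(\bar p)=0_{\bar p}$, and $\bar p$ is the only zero of $V+Z$. Since $\nabla(V+Z)(p)=L$ and $t$ is small, $\|\nabla(V+Z)(\bar p)^{-1}\|\leq2$. By (T), the problem lies in ${\cal P}^0_{\kappa_0}(\bar p)$ and $\bar p$ is isolated.

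As $V(p)=0_p$, we have $f(p)+\D f(p)[te]=\mu t\,\Theta_p\xi$. Therefore
$$
P_{qp}\Big(\Pi_q\big(f(p)+\D f(p)[te]\big)+Z(q)\Big)=\mu t(y+\xi)+L(te-\bar v)-\mu t\xi=0 .
$$
This says that $q$ is a Newton step from $p$.

\emph{Proof of (ii).} Use \eqref{eq:key} and the last assertion of Lemma~\ref{lem:forms}. For large $R$, they give $\bar p\in\partial U$ and unit vectors $e,\xi\in\T_{\bar p}\M$ with
$$
\gamma:=\|(\nabla_e\Theta)\xi\|\geq cR^{1/(2k+1)}.
$$
On $\B_1[\bar p]$, let
$$
V=\grad d(\cdot,\exp_{\bar p}(-2\xi)),\qquad Z=\grad\Big(d(\cdot,\exp_{\bar p}(2\xi))+\tfrac12d^2(\cdot,\bar p)\Big).
$$
Then $V(\bar p)=\xi=-Z(\bar p)$ and $\nabla(V+Z)(\bar p)\geq\id$, so (T) applies. Since $\|f\|=\|V\|\equiv1$, at $\bar p$ we have
$$
-\langle f,\Hess f(e,e)\rangle=\|\D f[e]\|^2\geq(\gamma-C)^2\geq\gamma^2/4
$$
for large $R$.

Suppose that (N1) holds. Let $p=\exp_{\bar p}(te)$ with $t\downarrow0$, and let $q$ be a Newton step with $d(q,\bar p)\leq\theta t^2$. Taylor's formula gives $G_p(q)=\frac12t^2\Hess f(\bar p)(e,e)+o(t^2)$. By \eqref{eq:step2}, $(V+Z)(q)=\Theta_q^*G_p(q)$. Taking the inner product with $V(q)$, we obtain
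$$
\tfrac18\gamma^2t^2-o(t^2)\leq|\langle G_p(q),f(q)\rangle|\leq\|(V+Z)(q)\|\leq C\theta t^2 .
$$
Hence $\theta\geq c\gamma^2$, which proves (ii).
\end{proof}

\section{Application}\label{sec:app}

Let $m_{\rm u}(\M)$ be the least number of equations of a uniform reduction. The results of Section~\ref{sec:conv} combine as follows.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] Every manifold $\M$ of bounded geometry satisfies
$$
m_0(\M)\leq m_{\rm u}(\M)\leq\max\left\{m_0(\M)+1,\ n+2\lfloor n/4\rfloor+1\right\}.
$$
\item[(ii)] For $n\geq6$, the maximum $m^*(n)$ of $m_{\rm u}(\M)$ over $n$-dimensional Hadamard manifolds of bounded geometry satisfies
$$
\frac{3n-5}{2}\leq n+2\left\lfloor\frac{n-2}4\right\rfloor\leq m^*(n)\leq n+2\left\lfloor\frac n4\right\rfloor+1\leq\frac{3n+2}2 .
$$
\item[(iii)] Let $k\geq1$ be odd, $n\geq2k+4$, $\kappa\geq\kappa_0$ and $R\geq R_0$. On ${\cal H}_n$, with infima taken over reductions with $n+k$ equations,
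$$
\inf_{\rm all}\ \sup_{\bar p\in\B_R[o]}\theta^0_\kappa(\bar p)\asymp R^{1/(2k+1)},\qquad\inf_{\rm orthogonal}\ \sup_{\bar p\in\B_R[o]}\theta_\kappa(\bar p)\asymp R^{2/(2k+1)},
$$
where the implied constants depend only on $n$ and $\kappa$. On every Hadamard manifold of bounded geometry, one orthogonal reduction achieves both upper bounds for all $R\geq1$, with constants that also depend on the manifold.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $k$ be the least odd integer with $k\geq2\lfloor n/4\rfloor+1$ and $n+k\geq m_0(\M)$. Then $n\leq2k+1$. Theorems~\ref{th:build}(a) and~\ref{th:newton} give a uniform reduction with $n+k$ equations.

The upper bounds in (iii) follow from Theorems~\ref{th:build}(b) and~\ref{th:newton}. The step in Theorem~\ref{th:lower}(i) violates (N2) whenever $\theta\leq1/d(p,\bar p)$, which gives the first lower bound. The second is Theorem~\ref{th:lower}(ii).

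The upper bound in (ii) follows from (i), since $m_0(\M)=n$ on a Hadamard manifold. For the lower bound, take $k=2\lfloor(n-2)/4\rfloor-1$, so that $n\geq2k+4$. By Theorem~\ref{th:lower}(i), every reduction on ${\cal H}_n$ with at most $n+k$ equations has $\theta_{\kappa_0}\geq\theta^0_{\kappa_0}$ unbounded.
\end{proof}

We add three remarks. First, for orthogonal reductions the threshold in (ii) is the same if uniformity is defined by (N1) alone, by Theorem~\ref{th:lower}(ii). For general reductions, our lower bound uses (N2): it exhibits a bad step, and does not exclude that a good one also exists.

Second, the uniform reductions constructed above also tolerate inexact steps. By Theorem~\ref{th:newton}, errors with $\|u\|\leq\iota\,d^2(p,\bar p)$, as in \cite[Theorem 5]{LSYZ}, leave the convergence quadratic and the constants independent of $\bar p$.

Third, the loss comes from using one reduction on the whole manifold. If a radially parallel frame is rebuilt at each iterate, Theorem~\ref{th:newton} applies with $m=n$ and bounded $\lambda$. The lower bounds therefore limit the passage from \eqref{eq:VF} to a fixed equation \eqref{eq:GE}. They do not apply to methods that change the frame as they go.

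\section{Conclusion}

The reduction of vector field inclusions to generalized equations in \cite{LSYZ} extends beyond parallelizable manifolds, and the number of equations it then needs is the immersion dimension. If the convergence constants must be uniform, Hadamard manifolds of bounded geometry need $3n/2+O(1)$ equations in the worst case, although they are topologically trivial. Below this threshold, an odd number $k$ of redundant equations gives the sharp exponents in Theorem~\ref{th:main}(iii).

Three points remain open. Our bounds for $m^*(n)$ differ by one when $n\equiv2,3\pmod4$, and by three otherwise. For even $k$ we have only the bounds inherited from $k-1$ and $k+1$. We also do not know whether non-orthogonal reductions can improve the exponent $2/(2k+1)$ when $V(\bar p)\neq0_{\bar p}$.

\appendix
\section{Appendix}

The first lemma is the standard Lyusternik--Graves iteration; compare \cite[Chapter 5]{DR}.

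\begin{lemma}\label{lem:fix}
Let $W$ be as in Definition~\ref{def:class}, and let $0<r\leq1/\kappa$. Let $h\colon\B_r[\bar p]\to\T_{\bar p}\M$ be $1/(2\kappa)$-Lipschitz with $\|h\|\leq1/\kappa$. Suppose that $\delta=d(h(q_0),W(q_0))$ satisfies $d(q_0,\bar p)+2\kappa\delta\leq r$. Then there is $q$ with $h(q)\in W(q)$ and $d(q,q_0)\leq2\kappa\delta$.
\end{lemma}
\begin{proof}
Let $q_{j+1}$ be a point of the closed set $W^{-1}(h(q_j))$ nearest to $q_j$. Then $d(q_1,q_0)\leq\kappa\delta$. For $j\geq1$ we have $h(q_{j-1})\in W(q_j)$, so
$$
d(q_{j+1},q_j)\leq\kappa\|h(q_j)-h(q_{j-1})\|\leq\tfrac12d(q_j,q_{j-1}).
$$
By induction, the sequence stays within $2\kappa\delta$ of $q_0$, hence in $\B_r[\bar p]$, and it converges. Its limit is a solution, because $W$ has closed graph.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $Y$ be a compact connected Riemannian manifold that is a simple space. Let $\Delta$ be the standard $i$-simplex, $i\geq1$, and let $K>0$.
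\begin{enumerate}
\item[(i)] There is $K'$ such that every null-homotopic $K$-Lipschitz map $\partial\Delta\to Y$ has a $K'$-Lipschitz extension to $\Delta$.
\item[(ii)] For each $\alpha\in\pi_i(Y)$ there is $K''$ with the following property. Every $K$-Lipschitz map $\Delta\to Y$ agrees on $\partial\Delta$ with a $K''$-Lipschitz map whose difference class from it is $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\varepsilon$ be less than half the injectivity radius of $Y$. By the Arzel\`a--Ascoli theorem, finitely many of the maps in question are $\varepsilon$-dense among all of them. Fix a Lipschitz extension of each. Given an arbitrary map, join it to a nearby member of the finite family by short geodesics on a collar of $\partial\Delta$. Use the fixed extension inside the collar.

(ii) Precompose with a fixed Lipschitz self-map of $\Delta$ that is the identity on $\partial\Delta$ and collapses a small interior ball to its center. On this ball, insert a fixed Lipschitz representative of $\alpha$. Join its base point to the value at the center along a minimal geodesic, whose length is at most the diameter of $Y$.
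\end{proof}

\end{document}
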